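\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{On the Convergence and Collapse of Posterior Modes in Heteroscedastic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the posterior mode in nonparametric regression with independent Gaussian process priors on the mean and the log variance. The mode attains the posterior contraction rate, for all designs and all true functions, if and only if the prior on the mean can be predicted from $k$ linear measurements with variance $o(1/k)$. Otherwise it can interpolate the data and return an exponentially small variance. Brownian motion lies on the boundary, and there we locate the transition exactly. With Brownian priors, equispaced covariates and constant true variance $v$, the mode has the minimax rate if $v>1/6$ and collapses if $v<1/6$. At $v=1/6$ each outcome has limiting probability one half, and with uniform random covariates there is no collapse. Integrating out the mean before maximizing restores the rate for every pair of Gaussian priors.
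\end{abstract}

\section{Introduction}

A posterior mode is called consistent if its distance from the true parameter tends to zero in probability. This is a different property from consistency of the posterior distribution. The latter is well understood: Ghosal, Ghosh and van der Vaart \cite{GGV} and Ghosal and van der Vaart \cite{GV} gave general theorems on contraction rates, and van der Vaart and van Zanten \cite{VZ08,VZ09} obtained the rates for Gaussian process priors. Such theorems bound the likelihood integrated over a set. The mode depends on its maximum, which can be far larger.

In regression with known variance and a Gaussian prior, the mode is the posterior mean \cite{KW70}, and the distinction is harmless. It matters when the variance is an unknown function, because the likelihood is then unbounded. Goldberg, Williams and Bishop \cite{GWB} proposed Gaussian process priors for both the mean and the log variance. Hu \cite{Hu} gave posterior contraction rates for this model, with fixed or random covariates, under spline, integrated Brownian motion and rescaled squared exponential priors. Lemma~1 of \cite{Hu} shows where the difficulty lies. If the log variance may fall to $-N$, that lemma requires the mean to be resolved to a precision exponentially small in $N$. Such parameters have very little prior mass, but a maximizer is free to choose them. We ask whether it does, or whether the rates of \cite{Hu} also hold for the mode.

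The mode is a familiar estimator. Up to the choice of penalties, it is the doubly penalized likelihood estimator of Yuan and Wahba \cite{YW} and the heteroscedastic kernel ridge regression of Cawley et al.\ \cite{Caw}. The work closest to our question is that of Wong-Toi, Boyd, Fortuin and Mandt \cite{WT1,WT2}. They observed abrupt transitions to interpolation in regularized mean--variance regression. For a continuum model with gradient penalties on the mean and the precision, they proved that the problem is ill posed if either penalty is removed. Their phase boundaries were found numerically. Consistency and rates for modes under Gaussian priors are known in inverse problems with a known noise distribution \cite{DLSV,Lam,NGW}. In the heteroscedastic model we know of no earlier criterion for consistency of the unconstrained mode, and no proof of the location of a transition.

In this paper we give a necessary and sufficient condition. The idea is a comparison of two costs. Lowering the log variance by $t$ at $k$ interpolated points gains $kt$ in the likelihood and costs about $t^2$ in the prior, so the best net gain is of order $k^2$. Interpolating $k$ noisy values at well-spread points costs about $k/\sigma_k^2$, where $\sigma_k^2$ is the prior variance of the mean left after $k$ measurements. We prove that the size of $k\sigma_k^2$ does decide the matter, for arbitrary continuous Gaussian priors. The Gaussian priors of \cite{Hu} then fall into three groups. With Brownian motion integrated at least once, the mode always has the posterior rate. With the adaptive rescaled prior, it collapses on every regular design. With Brownian motion itself, the answer depends on the noise level and on whether the covariates are fixed or random.

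Section~2 sets up the model and Section~3 states the results. They are proved in Section~4, using three lemmas whose proofs are in the appendices. Section~5 discusses their scope.

\section{The model}

Let $T=[0,1]^d$. The observations are
\begin{equation}
y_i=\eta_0(x_i)+V_0^{1/2}(x_i)\,\xi_i,\qquad i=1,\dots,n,
\end{equation}
with independent standard normal $\xi_i$. The covariates are either fixed points of $T$, which may depend on $n$, or an independent sample from a distribution $Q$, independent of the errors. In the fixed case $Q$ denotes their empirical measure. We write $f=\log V$ and $\theta=(\eta,f)$. The true pair $\theta_0$ is continuous, and $v_-=\min V_0>0$, $v_+=\max V_0$.

The prior $\Pi=\Pi_1\times\Pi_2$ is the law of $W=(W_1,W_2)$, where $W_1$ and $W_2$ are independent centered Gaussian elements of $C(T)$. Their covariances are $K_1,K_2$ and their reproducing kernel Hilbert spaces are $\HH_1,\HH_2$. We write $\|\cdot\|$ for the norm of either space. On $\HH=\HH_1\times\HH_2$ we put $\|\theta\|^2=\|\eta\|^2+\|f\|^2$. Also $\|\theta\|_\infty=\max(\|\eta\|_\infty,\|f\|_\infty)$. Closed balls of $\HH$ are compact in the uniform norm. We assume that $\HH_2$ contains a strictly positive function, let $g_0$ be its element of least norm with $g_0\ge1$, and set
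\[
\kappa^2=\max_xK_2(x,x),\qquad \kappa_0=1/\|g_0\|.
\]
Thus $\|f\|_\infty\le\kappa\|f\|$.

Let $\varphi(\epsilon)=-\log\Pr(\|W\|_\infty\le\epsilon)$. We assume that $\theta_0$ is in the support of $\Pi$. Throughout, $\epsilon_n$ is any sequence with $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$ for which there are $\theta_n^*=(\eta_n^*,f_n^*)\in\HH$ with
\begin{equation}\label{rate}
\|\theta_n^*-\theta_0\|_\infty\le\epsilon_n,\qquad \|\theta_n^*\|^2+\varphi(\epsilon_n)\le n\epsilon_n^2 .
\end{equation}
Such sequences exist, and (\ref{rate}) is the usual condition for a contraction rate \cite{VZ08}.

Write $r_i=y_i-\eta(x_i)$ and
\begin{equation}
L_n(\theta)=\sum_{i=1}^n\big\{f(x_i)+r_i^2e^{-f(x_i)}\big\},\qquad \Phi_n(\theta)=L_n(\theta)+\|\theta\|^2 .
\end{equation}
The posterior is proportional to $e^{-L_n/2}d\Pi$. A \emph{mode} is a minimizer $\hat\theta=(\hat\eta,\hat f)$ of $\Phi_n$ over $\HH$. Modes exist, since $L_n$ is weakly sequentially continuous and $L_n(\theta)\ge-n\|f\|_\infty$. By Theorem~1.1 of Lambley \cite{Lam}, they are exactly the centers of small uniform balls of asymptotically largest posterior probability.

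\section{The main results}

Let $p_{\theta,x}$ be the $N(\eta(x),e^{f(x)})$ density and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. As in \cite{Hu}, the loss is the average Hellinger distance
\[
d_n^2(\theta,\theta_0)=\int h^2(p_{\theta,x},p_{\theta_0,x})\,dQ(x).
\]
``With high probability'' means on an event whose probability tends to one, and every statement about $\hat\theta$ is made for all modes simultaneously. The mode \emph{converges at rate $\epsilon_n$} if $d_n(\hat\theta,\theta_0)\le M\epsilon_n$ with high probability, for some constant $M$. It \emph{collapses} if, for some $c>0$, with high probability
\[
Q\{x:\hat f(x)\le-cn\}\ge c .
\]
A mode that collapses is inconsistent in $d_n$.

\subsection{General Gaussian process priors}

Define
\begin{equation}
\sigma_k=\inf_{\dim\mathbb L\le k}\ \max_{x\in T}\ \mathrm{dist}\big(K_1(x,\cdot),\mathbb L\big),\qquad
\beta=\limsup_{k\to\infty}k\sigma_k^2\in[0,\infty],
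\end{equation}
where $\mathbb L$ ranges over subspaces of $\HH_1$. So $\sigma_k^2$ is the largest conditional variance of $W_1(x)$ given the best $k$ linear measurements of $W_1$.

\begin{theorem}\label{t1}
There is an absolute constant $C_0$ for which the following hold.

(a) If $v_->C_0\kappa^2\beta$, the mode converges at rate $\epsilon_n$, for every fixed or random design.

(b) If $v_+<\kappa_0^2\beta/512$, there are fixed designs for which the mode collapses along a subsequence of sample sizes.
\end{theorem}

Taking $\eta_0=0$ and a small constant $V_0$ in (b) gives the characterization.

\begin{corollary}
Suppose that $\Pi_2$ has support $C(T)$. The mode is consistent for every design and every $\theta_0$ in the support of $\Pi$ if and only if $k\sigma_k^2\to0$. In that case it converges at rate $\epsilon_n$.
\end{corollary}

The condition does not involve the prior on the variance. A smoother $W_2$ cannot prevent collapse, and a rougher one cannot cause it when $\beta=0$.

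\subsection{Brownian motion prior}

Let $d=1$. By the Brownian prior we mean standard Brownian motion plus an independent $N(0,1)$ constant. Its covariance is $1+\min(s,t)$ and its squared norm is $g(0)^2+\int g'^2$. Conditioning on the values at $0,1/k,\dots,1$ shows that $\beta\le1/4$. For $g\in\HH_2$ put
\begin{equation}
\mathcal E(g)=\|g\|^2+\int_0^1g+2\int_{\{g<0\}}V_0,\qquad
\Lambda=\sup_{g:\,\int g<0}\ \frac{(\int g)^2}{8\|g\|^2\int_{\{g<0\}}V_0}.
\end{equation}
This is a free boundary functional of the type studied by Alt and Caffarelli \cite{AC}. Its last term is the cost of interpolating the data on $\{g<0\}$.

\begin{theorem}\label{t2}
Let $\Pi_1$ be the Brownian prior, with $\Pi_2$ as in Section~2.

(a) If $x_i=i/n$, then $n^{-2}\min\Phi_n\to\min\mathcal E$, and the uniform distance from $\hat f/n$ to the set of minimizers of $\mathcal E$ tends to zero, both in probability. The mode converges at rate $\epsilon_n$ if $\Lambda<1$ and collapses if $\Lambda>1$.

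(b) If the $x_i$ are independent and uniform, the mode converges at rate $\epsilon_n$ whatever the value of $\Lambda$.
\end{theorem}

For constant noise the variational problem can be solved.

\begin{corollary}\label{c2}
Let both priors be Brownian, $x_i=i/n$, $\eta_0\in C^{1/2}[0,1]$ and $V_0\equiv v$.

(a) If $v>1/6$, the mode converges at the minimax rate $n^{-1/4}$.

(b) If $v<1/6$, then $\hat f(x)/n\to-\frac12(1+x-x^2/2)$ uniformly, in probability.

(c) If $v=1/6$, there are events of probability tending to $1/2$ such that the conclusion of (a) holds on them and that of (b) holds on their complements.
\end{corollary}

So it is the more accurate data that make the estimator fail.

\subsection{Sobolev and rescaled priors}

Call a design \emph{regular} if it is an independent uniform sample, or if it is fixed, its points are $cn^{-1/d}$-separated, and its empirical measure tends weakly to the uniform distribution. Let $\mu=\int_TK_2(\cdot,x)\,dx$.

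We treat two families. In the first, $\HH_1$ is the Sobolev space $H^{a+d/2}(T)$ with an equivalent norm, as for the Mat\'ern process of regularity $a$.

The second is the hierarchical prior of \cite{VZ09,Hu}. Here $\eta(x)=W_1(A_1x)$ and $f(x)=W_2(A_2x)$, the fields have covariance $e^{-|s-t|^2}$, and $A_1^d,A_2^d$ are independent Gamma variables. We take the shape parameter at least $1/d$, so that the density $\pi$ of $A_j$ is bounded. The joint mode of the fields and the scales minimizes
\begin{equation}\label{hier}
L_n(\theta)+\|\eta\|_{A_1}^2+\|f\|_{A_2}^2-2\log\pi(A_1)-2\log\pi(A_2),
\end{equation}
where $\|\cdot\|_A$ is the norm belonging to the kernel $e^{-A^2|s-t|^2}$ on $T$.

\begin{theorem}\label{t3}
(a) If $\HH_1=H^{a+d/2}(T)$ with $a>d/2$, the mode converges at rate $\epsilon_n$ for every design.

(b) If $\HH_1=H^{a+d/2}(T)$ with $0<a<d/2$ and the design is regular, the mode collapses for every $\theta_0$, and $\|\hat f/n+\mu/2\|_\infty\to0$ in probability.

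(c) For a regular design and any continuous $\theta_0$, all points at which (\ref{hier}) is within $n$ of its infimum satisfy $\|\hat f/n+1/2\|_\infty\to0$ in probability.
\end{theorem}

For example, take the priors of Corollary~2 of \cite{Hu}: Brownian motions integrated $k_\eta$ and $k_f$ times, plus Gaussian polynomials of those degrees, with the constant term included. Let $\eta_0\in C^\alpha$ and $V_0\in C^\gamma$, where $\alpha\le k_\eta+1/2$ and $\gamma\le k_f+1/2$. If $k_\eta\ge1$, part (a) and Theorem~4.1 of \cite{VZ08} give the mode the rate $\max\{n^{-\alpha/(2k_\eta+2)},n^{-\gamma/(2k_f+2)}\}$.

\subsection{Integrating out the mean}

Let $K=(K_1(x_i,x_j))$ and $D_f=\mathrm{diag}(e^{f(x_i)})$, and put
\[
M_n(f)=-2\log\int e^{-L_n(\eta,f)/2}d\Pi_1(\eta)=\log\det(K+D_f)+y^T(K+D_f)^{-1}y .
\]
A \emph{marginal mode} is a pair $\check\theta=(\check\eta,\check f)$ in which $\check f$ minimizes $M_n(f)+\|f\|^2$ and $\check\eta$ is the posterior mean of $\eta$ given $f=\check f$. It exists because $M_n(f)\ge\sum f(x_i)$. This is the familiar device behind restricted maximum likelihood.

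\begin{theorem}\label{t4}
For all priors and designs of Section~2, the marginal mode converges at rate $\epsilon_n$. Also $\Pi(d_n(\theta,\theta_0)>M\epsilon_n\mid y)\to0$ in probability for large $M$.
\end{theorem}

For integrated Brownian motions the second assertion is the rate stated in \cite{Hu}. We prove it here because the argument there uses, at radius $\epsilon_ne^{-N_n}$, an entropy bound available at radius $\epsilon_n$. It shows that the collapse under Gaussian priors concerns the mode only.

\section{The proofs for the main results}

We begin with some standard facts and three lemmas. Constants $c,C>0$ may change from line to line. They may depend on the priors and on $\theta_0$, but not on $n$ or $\theta$. We write $z_n=\sqrt n\,\epsilon_n$ and $f_-=\max(-f,0)$.

The squared Hellinger distance between $N(a,e^s)$ and $N(a',e^{s'})$ is
\begin{equation}\label{hell}
2-2\Big(\cosh\frac{s-s'}2\Big)^{-1/2}\exp\Big(-\frac{(a-a')^2}{4(e^s+e^{s'})}\Big).
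\end{equation}
Put $\delta_\theta(x)=\min\{1,|\theta(x)-\theta_0(x)|^2\}$ and $\Delta(\theta)=\int\delta_\theta\,dQ$. Since $f_0$ is bounded, (\ref{hell}) gives $h^2(p_{\theta,x},p_{\theta_0,x})\asymp\delta_\theta(x)$, and hence $d_n^2\asymp\Delta$. From $|a|\le\max(|a+u|,|a-u|)$ we get, for any symmetric random element $U$,
\begin{equation}\label{sym}
\Delta(\theta)\le2E\Delta(\theta+U).
\end{equation}
For probability measures $\rho$ and $P$, the variational inequality for the Kullback--Leibler divergence is
\begin{equation}\label{dv}
\int G\,d\rho\le\KL(\rho,P)+\log\int e^G\,dP,
\end{equation}
with equality if $d\rho\propto e^GdP$.

From now on $U=(U_1,U_2)$ has the law of $W$ conditioned on $\|W\|_\infty\le\epsilon_n$, and $E_U$ is expectation over $U$ alone. By the Cameron--Martin formula and symmetry, for $\theta\in\HH$ and $s>0$,
\begin{equation}\label{cm}
\KL\big(\mathrm{law}(\theta+sU),\mathrm{law}(sW)\big)=\|\theta\|^2/(2s^2)+\varphi(\epsilon_n).
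\end{equation}
The unit ball $\mathbb B$ of $\HH$ satisfies the bound of Kuelbs and Li \cite{KL},
\begin{equation}\label{kl}
\log N(2\epsilon,t\mathbb B,\|\cdot\|_\infty)\le t^2/2+\varphi(\epsilon).
\end{equation}
Both hold for each component separately, with its own, smaller, $\varphi$.

Uniformly over $\|\theta-\theta_0\|_\infty\le2\epsilon_n$, the mean and variance of $L_n(\theta)-L_n(\theta_0)$ are $O(z_n^2)$. The same is then true of averages over such $\theta$. By Chebyshev's inequality, with high probability
\begin{equation}\label{comp}
\max\big\{L_n(\theta_n^*),\,E_UL_n(\theta_n^*+U),\,E_UL_n(\eta_n^*+U_1,f_n^*)\big\}\le L_n(\theta_0)+Cz_n^2 .
\end{equation}

We also need crude bounds on the mode. With high probability $\Phi_n(\hat\theta)\le\Phi_n(0)=\sum y_i^2\le Cn$. Since $\sum f(x_i)\ge-n\|f_-\|_\infty\ge-n\kappa\|f\|$, it follows that
\begin{equation}\label{crude}
\|\hat\theta\|\le Cn,\qquad \sum_i\hat r_i^2e^{-\hat f(x_i)}\le Cn+n\|\hat f_-\|_\infty\le Cn^2 .
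\end{equation}
In particular the residuals are exponentially small wherever $\hat f\le-cn$. For a fixed design,
\begin{equation}\label{crit}
\min\Phi_n\le-cn^2\text{ with high probability}\ \Longrightarrow\ \text{the mode collapses},
\end{equation}
because then $\int\hat f\,dQ\le-cn$ while $\hat f\ge-Cn$.

Finally let $\mu_n=n^{-1}\sum K_2(\cdot,x_i)$, and let $I_n$ be the least value of $\|\eta\|^2$ among functions with $\eta(x_i)=y_i$ for all $i$. Completing the square gives
\begin{equation}\label{square}
\Phi_n(\theta)=\sum_ir_i^2e^{-f(x_i)}+\|\eta\|^2+\Big\|f+\frac n2\mu_n\Big\|^2-\frac{n^2}4\|\mu_n\|^2,
\end{equation}
and therefore
\begin{equation}\label{Gn}
\min\Phi_n\le G_n:=I_n-n^2\|\mu_n\|^2/4 .
\end{equation}

The first lemma limits the number of points at which the variance and the residual can both be small.

\begin{lemma}\label{l1}
There is an absolute constant $C_1$ such that, if $\beta<b<\infty$, then with high probability, for all $\theta\in\HH$ and $u>0$,
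\[
\#\{i:f(x_i)<-u\}\le C\!\!\sum_{f(x_i)<-3u/4}\!\!r_i^2+C\frac{\|f\|^2}{u^2}+C_1\sqrt{b/v_-}\,\|\eta\|+2z_n .
\]
\end{lemma}

The second reduces the whole effect of the unbounded likelihood to one product term.

\begin{lemma}\label{l2}
If $\beta<b<\infty$, then with high probability, for all $\theta\in\HH$,
\[
cn\Delta(\theta)+\tfrac14\|\theta\|^2\le\Phi_n(\theta)-L_n(\theta_0)+C_1\sqrt{b/v_-}\,\|\eta\|\,\|f_-\|_\infty+Cz_n^2 .
\]
\end{lemma}

The third shows that no such term appears after integration, whatever the value of $\beta$.

\begin{lemma}\label{l3}
With high probability,
\[
\int\exp\big\{cn\Delta(\theta)-\tfrac12(L_n(\theta)-L_n(\theta_0))\big\}\,d\Pi(\theta)\le e^{Cz_n^2}.
\]
\end{lemma}

\subsection{Proof for Theorem \ref{t1}}

(a) By (\ref{rate}) and (\ref{comp}), $\Phi_n(\hat\theta)\le\Phi_n(\theta_n^*)\le L_n(\theta_0)+Cz_n^2$. So for any finite $b>\beta$, Lemma~\ref{l2} gives, with high probability,
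\begin{equation}\label{basic}
cn\Delta(\hat\theta)+\tfrac14\|\hat\theta\|^2\le C_1\sqrt{b/v_-}\,\|\hat\eta\|\,\|\hat f_-\|_\infty+Cz_n^2 .
\end{equation}
Let $C_0=4C_1^2$, and choose $b>\beta$ with $C_1\kappa\sqrt{b/v_-}\le1/2$. Since $\|\hat\eta\|\|\hat f_-\|_\infty\le\kappa\|\hat\theta\|^2/2$, the product term is at most $\|\hat\theta\|^2/4$. Hence $\Delta(\hat\theta)\le C\epsilon_n^2$.

(b) Choose $b$ with $512v_+/\kappa_0^2<b<\beta$. As $\sigma_k$ is nonincreasing, $8n\sigma_{8n}^2>b$ for infinitely many $n$. Fix such an $n$ and put $N=8n$.

Let $t_1,\dots,t_N\in T$ maximize the determinant of $\Gamma=(K_1(t_i,t_j))$. The maximum is positive because $\sigma_N>0$. The entry $(\Gamma^{-1})_{ii}$ is the inverse squared distance from $K_1(t_i,\cdot)$ to the span of the other $K_1(t_j,\cdot)$. By maximality, no choice of $t_i$ makes this distance larger, so the distance is at least $\sigma_N$. Thus $\mathrm{tr}\,\Gamma^{-1}\le N/\sigma_N^2$, and at least half of the eigenvalues of $\Gamma$ are at least $\sigma_N^2/2$. It follows that $\Gamma\succeq\frac12\sigma_N^2P$ for an orthogonal projection $P$ of rank $4n$.

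We use the restricted invertibility theorem of Bourgain and Tzafriri, in the form of Spielman and Srivastava \cite{SS}. It implies that for $0<\tau<1$, an $N\times N$ orthogonal projection of rank $r$ has a principal submatrix of order $\lfloor\tau^2r\rfloor$ with all eigenvalues at least $(1-\tau)^2r/N$. With $\tau=1/2$ we obtain $n$ of the points whose kernel matrix satisfies
\[
K\succeq\frac{\sigma_N^2}{16}I\succeq\frac b{128n}I .
\]
These points are the design. For every $w\in\HH_1$,
\[
\sqrt{I_n}\le\|w\|+\Big(\frac{128n}b\sum_i(y_i-w(x_i))^2\Big)^{1/2}.
\]
Since $w$ can be taken uniformly as close to $\eta_0$ as we wish, $I_n\le(128v_+/b+o_P(1))n^2$. Also $\|\mu_n\|\ge\langle\mu_n,g_0\rangle/\|g_0\|\ge\kappa_0$. As $128v_+/b<\kappa_0^2/4$, the result follows from (\ref{Gn}) and (\ref{crit}). \qed

\subsection{Proof for Theorem \ref{t2}}

\emph{Step 1: a dichotomy.} We show that there are constants $c,C,l>0$ such that, for either design, with high probability every mode is of one of two types:
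\begin{itemize}
\item[(I)] $\Delta(\hat\theta)\le C\epsilon_n^2$ and $\hat f\ge-z_n$;
\item[(II)] $\hat f\le-cn$ on an interval of length $l$.
\end{itemize}
Put $F=\|\hat f_-\|_\infty$. By (\ref{basic}) with $b=1$,
\[
n\Delta(\hat\theta)+\|\hat\theta\|^2\le C(F^2+z_n^2).
\]
If $F\le z_n$, the mode is of type (I). If $F>z_n$, then $\|\hat\theta\|\le CF$. So $\hat f/F$ lies in a fixed ball of $\HH_2$, which is equicontinuous, and it takes the value $-1$. Hence $\hat f<-F/2$ on an interval of some fixed length $l$. With high probability every such interval contains at least $ln/2$ covariates. Lemma~\ref{l1} with $u=F/2$, together with (\ref{crude}), gives
\[
ln/2\le Ce^{-3F/8}(n+nF)+C+CF+2z_n .
\]
Since $F>z_n\to\infty$, every term on the right except $CF$ is $o(n)$. Thus $F\ge cn$, and the mode is of type (II).

\emph{Step 2: random covariates.} We exclude type (II). Relabel the data so that $x_1<\dots<x_n$, and split the indices into $\lceil4/l\rceil$ consecutive blocks of nearly equal size. With high probability every interval of length $l$ contains a whole block, and all spacings exceed $n^{-3}$. A mode of type (II) has exponentially small residuals on some block. Summing over disjoint consecutive pairs in that block,
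\begin{equation}\label{pairs}
\|\hat\eta\|^2\ge\sum\frac{(\hat\eta(x_i)-\hat\eta(x_{i-1}))^2}{x_i-x_{i-1}}
\ge\frac12\sum\frac{(y_i-y_{i-1})^2}{x_i-x_{i-1}}-o(1).
\end{equation}
Given the design, the events $(y_i-y_{i-1})^2\ge v_-$ for these pairs are independent. Each has probability at least $p=\Pr(|N(0,2)|\ge1)$. The spacings are distributed as $e_i/S$, where $e_1,\dots,e_{n+1}$ are independent standard exponential variables with sum $S$. So the last sum in (\ref{pairs}) is stochastically larger than $v_-S\sum B_i/e_i$, where the $B_i$ are independent Bernoulli$(p)$ variables, independent of the $e_i$.

This sum has of order $n$ terms, $S/n\to1$, and $E(B_i/e_i)=\infty$. By the law of large numbers, the right side of (\ref{pairs}) divided by $n^2$ tends to infinity in probability, for each of the finitely many blocks. This contradicts (\ref{crude}) and proves (b).

\emph{Step 3: the limit for $x_i=i/n$.} Let $\nu_n$ be the measure with mass $(y_i-y_{i-1})^2/n$ at $x_i$, for $i\ge2$. Since $\eta_0$ and $V_0$ are continuous, Chebyshev's inequality shows that $\nu_n\to2V_0(x)\,dx$ weakly, in probability. By passing to subsequences, we may argue on a realization for which this convergence holds and $\sum y_i^2\le Cn$.

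For the upper bound, fix $g\in\HH_2$ and $t>0$, and let $\chi=\min(1,g_-/t)$. Take $f=n(g+tg_0)$. Let $\eta$ be piecewise linear with $\eta(x_i)=\chi(x_i)y_i$, and constant on $[0,x_1]$. If $f(x_i)<0$, then $\chi(x_i)=1$ and $r_i=0$. Hence $\sum r_i^2e^{-f(x_i)}\le\sum y_i^2\le Cn$. By uniform continuity of $\chi$,
\[
n^{-2}\|\eta\|^2=\int\chi^2\,d\nu_n+o(1)\to2\int\chi^2V_0\le2\int_{\{g<0\}}V_0 .
\]
Letting $t\to0$ and then varying $g$, we find $\limsup n^{-2}\min\Phi_n\le\inf\mathcal E$.

For the lower bound, take any subsequence of modes. By (\ref{crude}), along a further subsequence $\hat f/n$ converges to some $g$, weakly in $\HH_2$ and hence uniformly. For $t>0$ the residuals on $\{g<-t\}$ are exponentially small. For large $n$, $g(x_i)<-2t$ implies $g(x_{i-1})<-t$. Since $\|\hat\eta\|^2\ge n\sum(\hat\eta(x_i)-\hat\eta(x_{i-1}))^2$ and $\{g<-2t\}$ is open,
\[
\liminf n^{-2}\|\hat\eta\|^2\ge\liminf\nu_n\{g<-2t\}\ge2\int_{\{g<-2t\}}V_0 .
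\]
Moreover $n^{-2}\sum\hat f(x_i)\to\int g$ and $\liminf\|\hat f/n\|\ge\|g\|$. Letting $t\to0$ gives $\liminf n^{-2}\Phi_n(\hat\theta)\ge\mathcal E(g)$. So $g$ minimizes $\mathcal E$, and both limits in (a) follow.

\emph{Step 4: the threshold.} If $\int g\ge0$, then $\mathcal E(g)\ge\|g\|^2$. If $\int g<0$, then
\[
\min_{t>0}\mathcal E(tg)=2\int_{\{g<0\}}V_0-\frac{(\int g)^2}{4\|g\|^2}.
\]
When $\Lambda<1$, the only minimizer is therefore $0$. Step 3 then excludes type (II), and the mode is of type (I). When $\Lambda>1$, we have $\min\mathcal E<0$ and (\ref{crit}) applies. \qed

\subsection{Proof for Corollary \ref{c2}}

Here (\ref{rate}) holds with $\epsilon_n=Cn^{-1/4}$, by Theorem~4.1 of \cite{VZ08}. We have $\mu(x)=1+x-x^2/2$ and $\|\mu\|^2=\int\mu=4/3$.

If $g\ge0$ everywhere, then $\mathcal E(g)\ge\|g\|^2$. If $g<0$ everywhere, then
\[
\mathcal E(g)=\|g+\mu/2\|^2+2v-1/3 .
\]
In the remaining case $\{g<0\}$ has measure $s\in(0,1]$, and $g$ vanishes at an endpoint of each of its components $J$. By the Cauchy--Schwarz inequality, $(\int_Jg)^2\le\frac13|J|^3\int_Jg'^2$. So $\int_J(g'^2+g)\ge-|J|^3/12\ge-|J|/12$, and
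\[
\mathcal E(g)\ge(2v-1/12)s>\min(0,2v-1/3).
\]
The set of minimizers is thus $\{0\}$ if $v>1/6$, $\{-\mu/2\}$ if $v<1/6$, and $\{0,-\mu/2\}$ if $v=1/6$. Steps 1 and 3 of the previous proof give (a) and (b).

Let $v=1/6$. We have $\|\mu_n\|^2=4/3+O(1/n)$ and $I_n=n\sum_{i\ge2}(y_i-y_{i-1})^2+O_P(1)$. The squared increments of $\eta_0$ have a bounded sum. Therefore
\[
n^{-3/2}G_n=\frac1{6\sqrt n}\sum_{i\ge2}\big\{(\xi_i-\xi_{i-1})^2-2\big\}+o_P(1)\rightsquigarrow N(0,1/3),
\]
by the central limit theorem for one-dependent variables.

If some mode is of type (I), then $G_n\ge\Phi_n(\hat\theta)\ge-nz_n=-o(n^{3/2})$. If some mode is of type (II), then $\hat f/n$ stays away from $0$, so it is uniformly close to $-\mu/2$. All its residuals are then exponentially small, which gives $\|\hat\eta\|^2\ge I_n-o(1)$. By (\ref{square}), $G_n\le\Phi_n(\hat\theta)+o(1)\le Cn$. Since the limit law has no atom at zero, with high probability all modes are of type (I) when $G_n>0$ and of type (II) when $G_n\le0$. Finally, $\Pr(G_n>0)\to1/2$. \qed

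\begin{remark}
With nonconstant noise, a quiet interval is enough to cause collapse. Keep the priors and design of Corollary~\ref{c2}. Let $g(x)=(x-s)(x-t)/4$ on $[s,t]$ and $g=0$ elsewhere. Then $\mathcal E(g)=2\int_s^tV_0-(t-s)^3/48$. So the mode collapses whenever $\int_s^tV_0<(t-s)^3/96$, however large $V_0$ is outside $[s,t]$.
\end{remark}

\subsection{Proof for Theorem \ref{t3}}

(a) The maximum in the definition of $\sigma_k$ equals $\sup\{\|g\|_\infty:g\perp\mathbb L,\ \|g\|\le1\}$. Choose $\mathbb L$ so that $g\perp\mathbb L$ means that the first $k$ coefficients of $g$ vanish in a sufficiently regular wavelet basis of $T$. Level $j$ of the expansion has uniform norm at most $C2^{-ja}\|g\|$. Hence $\sigma_k\le Ck^{-a/d}$, so $\beta=0$ and Theorem~\ref{t1}(a) applies.

(b) Let $s_i$ be the distance from $x_i$ to the nearest other covariate. Let $\psi$ be smooth, supported in $\{|x|<1/2\}$, with $\psi(0)=1$. The function $\eta=\sum y_i\psi((\cdot-x_i)/s_i)$ interpolates the data, and its terms have disjoint supports. So
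\[
\|\eta\|_{H^m(\mathbb R^d)}^2\le C_m\sum_iy_i^2s_i^{d-2m}
\]
for integers $m\ge0$. Interpolation of the linear map $y\mapsto\eta$ extends this to real $m\ge0$. Thus $I_n\le C\sum y_i^2s_i^{-2a}$.

For a fixed regular design, $s_i^{-2a}\le Cn^{2a/d}$. For a uniform sample the same bound holds in expectation, since $\Pr(s_i<s)\le Cns^d$ and $2a<d$. So $I_n=O_P(n^{1+2a/d})=o_P(n^2)$. By (\ref{square}) and (\ref{Gn}), $\|\hat f+n\mu_n/2\|^2\le I_n$. Also $\|\mu_n-\mu\|\to0$, because $K_2$ is continuous and the empirical measure converges weakly. This proves the limit. Since $\int\mu=\|\mu\|^2\ge\kappa_0^2$, the function $\mu$ is positive on an open set, and the mode collapses.

(c) Take $A_1=n^{7/(4d)}$, so that $-\log\pi(A_1)=O(n^{7/4})$. By union bounds, with high probability no covariate has two others within distance $(\log n)/A_1$, and no two are closer than $n^{-2/d}/\log n$. For a fixed regular design both statements hold for large $n$. The kernel matrix is then within $ne^{-\log^2n}$, in operator norm, of a block diagonal matrix with blocks of order at most two. The eigenvalues of these blocks are at least $1-\exp(-n^{-1/(2d)}/\log^2n)$. Hence $I_n=O_P(n^{3/2}\log^2n)$.

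For every $A_2$ the corresponding $\mu_n$ satisfies $e^{-dA_2^2}\le\mu_n\le1$ on $T$, and so $e^{-dA_2^2}\le\|\mu_n\|_{A_2}^2\le1$. Taking $A_2$ fixed and arbitrarily small in (\ref{Gn}), we see that the infimum of (\ref{hier}) is at most $-(1/4-o_P(1))n^2$. As $\pi$ is bounded, (\ref{square}) shows that any point within $n$ of the infimum satisfies
\[
\|\hat f/n+\mu_n/2\|_{\hat A_2}^2+\tfrac14\big(1-\|\mu_n\|_{\hat A_2}^2\big)=o_P(1),
\]
with $\mu_n$ computed at $\hat A_2$. Both terms are nonnegative. Now $\|\mu_n\|_{A}^2=n^{-2}\sum_{i,j}e^{-A^2|x_i-x_j|^2}$, and a fixed fraction of the pairs are at distance at least $1/4$. So $\hat A_2\to0$, and $\mu_n\to1$ uniformly. The bound $\|\cdot\|_\infty\le\|\cdot\|_{\hat A_2}$ finishes the proof. \qed

\subsection{Proof for Theorem \ref{t4}}

Apply (\ref{dv}) to the law of $\theta_n^*+U$. By (\ref{cm}) and (\ref{comp}), with high probability $\int e^{-(L_n(\theta)-L_n(\theta_0))/2}d\Pi\ge e^{-Cz_n^2}$. By Lemma~\ref{l3}, the posterior mass of $\{\Delta>M\epsilon_n^2\}$ is then at most $e^{(C-cM)z_n^2}$. This proves the second assertion.

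In the same way, (\ref{dv}) applied to the law of $\eta_n^*+U_1$ gives
\[
M_n(\check f)+\|\check f\|^2\le M_n(f_n^*)+\|f_n^*\|^2\le L_n(\theta_0)+Cz_n^2 .
\]
Let $\rho_1$ be the posterior of $\eta$ given $f=\check f$. It is Gaussian with mean $\check\eta$, and by the case of equality in (\ref{dv}),
\[
M_n(\check f)=\int L_n(\eta,\check f)\,d\rho_1+2\KL(\rho_1,\Pi_1).
\]
Let $\rho=\rho_1\times\mathrm{law}(\check f+U_2)$, which is symmetric about $\check\theta$. Define the finite quantities
\[
Z=\int\sum_ir_i^2e^{-f(x_i)}\,d\rho,\qquad R=\int L_n\,d\rho-L_n(\theta_0)+2\KL(\rho,\Pi).
\]
By symmetry, $1\le E_Ue^{-U_2(x)}\le1+\epsilon_n^2$. The two displays for $M_n(\check f)$ and (\ref{cm}) therefore give
\begin{equation}\label{R}
R\le Cz_n^2+\epsilon_n^2Z .
\end{equation}

To bound $Z$ we double the variance:
\[
L_n(\eta,f+\log2)=L_n(\theta)+n\log2-\tfrac12\sum_ir_i^2e^{-f(x_i)} .
\]
The integral $\int e^{-(L_n(\eta,f+\log2)-L_n(\theta_0))/2}d\Pi$ has expectation one, so it is at most $e^n$ with high probability. Then (\ref{dv}) gives $Z/2\le R+3n$. With (\ref{R}) this yields $Z\le Cn$ and $R\le Cz_n^2$. Finally (\ref{dv}) and Lemma~\ref{l3} give
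\[
cn\int\Delta\,d\rho\le R/2+Cz_n^2\le Cz_n^2,
\]
and $\Delta(\check\theta)\le C\epsilon_n^2$ by (\ref{sym}). \qed

\section{Discussion}

We have determined which Gaussian priors allow the posterior to be replaced by its mode in heteroscedastic regression, for all designs and noise levels. The condition is $k\sigma_k^2\to0$ for the prior on the mean. On the Sobolev scale it asks for regularity above $d/2$, so it becomes more demanding as the dimension grows. For instance, the Mat\'ern prior with $a=3/2$ gives a convergent mode in dimensions one and two, and a collapsing mode on regular designs from dimension four on. The marginal mode needs no such condition.

The results have some limits. They concern global modes, and a local search may stop at a stationary point that behaves differently. The priors do not change with $n$, so we have not treated the spline priors of \cite{Hu} or smoothing parameters chosen by cross-validation. Theorem~\ref{t3}(c) refers to the parametrization by fields and scales; that hierarchical modes depend on the parametrization is known from linear inverse problems \cite{DHS}. When $0<\beta<\infty$, the constants in Theorem~\ref{t1} are not sharp, and we have found the exact threshold only for the Brownian prior on the mean. It would be interesting to find it for $a=d/2$ in higher dimensions, and to learn whether random covariates still prevent collapse there.

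\section{Appendix A. Proof of Lemma \ref{l1}}

We condition on the design. For a set $S$ of $k$ indices, let $K_S=(K_1(x_i,x_j))_{i,j\in S}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. Let $P_S$ be the projection onto the span of the eigenvectors with index greater than $\lfloor k/2\rfloor$. Write $y_S$ and $\eta_S$ for the vectors of values on $S$.

We first show that $P_S\eta_S$ is small. Let $p=\lfloor k/4\rfloor$. If $k$ exceeds a constant, some subspace of dimension at most $p$ is within squared distance $b/p$ of every $K_1(x,\cdot)$. So $K_S$ is the sum of a matrix of rank at most $p$ and a nonnegative definite matrix of trace at most $kb/p$. By Weyl's inequality, $\lambda_{2p+1}\le kb/(p(p+1))\le20b/k$. Every $\eta\in\HH_1$ has $\eta_S=K_S^{1/2}w$ for some $w$ with $|w|\le\|\eta\|$. Since $2p\le\lfloor k/2\rfloor$,
\begin{equation}\label{a1}
|P_S\eta_S|^2\le20b\|\eta\|^2/k .
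\end{equation}

Next, $P_Sy_S$ is unlikely to be small. It is a Gaussian vector with covariance at least $v_-I$ on a space of dimension at least $k/2$. Whatever its mean, $Ee^{-t|P_Sy_S|^2}\le(1+2tv_-)^{-k/4}$. With $c_0=2e^{-8}$ and $t=1/(c_0v_-)$, Markov's inequality gives
\begin{equation}\label{a2}
\Pr\big(|P_Sy_S|^2\le c_0v_-k\big)\le e^{-k}.
\end{equation}

We now restrict the sets $S$. By (\ref{kl}) with $\epsilon=1/16$, for each integer $j\ge1$ the ball of radius $\sqrt j$ in $\HH_2$ has a uniform $1/8$-net $\mathcal G_j$ with at most $e^{Aj}$ elements, where $A$ is a constant. For $g\in\mathcal G_j$ let $S(g)=\{i:g(x_i)<-7/8\}$. By (\ref{a2}), except with probability $\sum_je^{-j-z_n}\to0$, we have
\begin{equation}\label{a3}
|P_Sy_S|^2>c_0v_-|S|
\end{equation}
for all $j$ and all $S=S(g)$ with $g\in\mathcal G_j$ and $|S|\ge(A+1)j+z_n$.

Given $\theta$ and $u$, put $j=\lfloor\|f\|^2/u^2\rfloor+1$ and choose $g\in\mathcal G_j$ within $1/8$ of $f/u$. The set $S=S(g)$ satisfies
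\[
\{i:f(x_i)<-u\}\subset S\subset\{i:f(x_i)<-3u/4\}.
\]
Let $k=|S|$. If $k<(A+1)j+z_n$, then $k\le(A+1)\|f\|^2/u^2+2z_n$ for large $n$. Otherwise $k\ge z_n\to\infty$, and (\ref{a1}) and (\ref{a3}) give
\[
c_0v_-k\le2\sum_{i\in S}r_i^2+40b\|\eta\|^2/k .
\]
Then either $k\le4(c_0v_-)^{-1}\sum_Sr_i^2$ or $k^2\le80b\|\eta\|^2/(c_0v_-)$. The lemma follows with $C_1=\sqrt{80/c_0}$. \qed

\section{Appendix B. Proof of Lemma \ref{l2}}

We replace $L_n$ by a loss that is bounded below, prove the inequality for that loss, and control the difference by Lemma~\ref{l1}. The first part uses the information inequality method of Zhang \cite{Zh}, with a random perturbation of the parameter as in PAC-Bayesian bounds \cite{Cat}.

Let $\tau_m(s)=s$ for $s\ge-m$ and $\tau_m(s)=-m-1+e^{s+m}$ for $s<-m$. Then $0\le\tau_m'\le1$, the derivative $\tau_m'$ is $1$-Lipschitz, and
\[
\max(s,-m-1)\le\tau_m(s)\le\max(s,-m).
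\]
For a large constant $m$, define
\[
\ell(y;a,s)=s+(y-a)^2e^{-s},\qquad
\tilde\ell(y;a,s)=\tau_{3m/2}(s)+(y-a)^2e^{-\tau_m(s)} .
\]
The two terms are cut off at different levels, so that the residuals left over can pay for the difference in Step 2. Put $\tilde L_n(\theta)=\sum\tilde\ell(y_i;\theta(x_i))$ and $D(\theta)=\tilde L_n(\theta)-L_n(\theta_0)$.

\emph{Step 1.} Given $x$, consider the expectation of
\[
\exp\big\{-\tfrac14\big(\tilde\ell(y;\theta(x))-\ell(y;\theta_0(x))\big)\big\}.
\]
If $f(x)\ge-m$, it equals $1-h^2(p_{\theta,x},p_{\theta_0,x})/2$. If $f(x)<-m$, it is at most
\[
(2\pi)^{-1/2}v_-^{-1/4}\int e^{-\tilde\ell/4}\,dy\le\sqrt2\,v_-^{-1/4}e^{3m/8+1/4}e^{-m/2}\le\frac12
\]
for large $m$. In both cases it is at most $1-c\delta_\theta(x)$. So $Ee^{cn\Delta(\theta)-D(\theta)/4}\le1$ for every $\theta$, under either kind of design.

By Markov's inequality, with high probability the integral of $e^{cn\Delta-D/4}$ with respect to the law of $2W$ is at most $e^{z_n^2}$. On this event, (\ref{sym}), (\ref{dv}) and (\ref{cm}) give, for all $\theta\in\HH$,
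\begin{equation}\label{b1}
2cn\Delta(\theta)\le E_UD(\theta+2U)+\tfrac12\|\theta\|^2+8z_n^2 .
\end{equation}
Within unit distance of $(a,s)$, the gradient of $\tilde\ell(y;\cdot)$ is Lipschitz with constant at most
\[
C\big(1+(y-a)^2e^{-\tau_m(s)}\big)\le C\big(\tilde\ell(y;a,s)+3m/2+2\big),
\]
where $C$ depends only on $m$. In a Taylor expansion about $\theta$, the linear term has mean zero because $U$ is symmetric. Since $L_n(\theta_0)\le Cn$ with high probability,
\[
E_UD(\theta+2U)\le(1+C'\epsilon_n^2)D(\theta)+Cz_n^2 .
\]
We insert this in (\ref{b1}) and divide by $1+C'\epsilon_n^2\in[1,2]$, to obtain
\begin{equation}\label{b2}
cn\Delta(\theta)\le D(\theta)+\tfrac12\|\theta\|^2+Cz_n^2 .
\end{equation}

\emph{Step 2.} Put $t_i=-f(x_i)$ and $F=\|f_-\|_\infty$. The bounds on $\tau_m$ give
\begin{equation}\label{b3}
\tilde L_n(\theta)-L_n(\theta)\le\sum_i(t_i-3m/2)_+-\sum_ir_i^2(e^{t_i}-e^{m+1})_+ .
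\end{equation}
The first sum is the integral of $\#\{i:t_i>u\}$ over $3m/2<u<F$. Let $C_2$ be the constant $C$ of Lemma~\ref{l1}, which does not depend on $m$. By that lemma, the first sum is at most
\[
\frac{4C_2}3\sum_ir_i^2(t_i-9m/8)_++\frac{C_2}m\|f\|^2+C_1\sqrt{b/v_-}\,\|\eta\|F+2z_nF .
\]
Choose $m\ge\max(8,8C_2)$. Then $9m/8\ge m+1$ and $e^{m+1}\ge4C_2/3$. Since $(e^t-e^{m+1})_+\ge e^{m+1}(t-m-1)_+$, the first term here is cancelled by the last term of (\ref{b3}). Also $2z_nF\le\|f\|^2/8+8\kappa^2z_n^2$. Hence
\[
\tilde L_n(\theta)\le L_n(\theta)+\tfrac14\|f\|^2+C_1\sqrt{b/v_-}\,\|\eta\|F+Cz_n^2 .
\]
Together with (\ref{b2}), this proves the lemma. \qed

\section{Appendix C. Proof of Lemma \ref{l3}}

We use Walker's method of summing square roots of prior masses \cite{Wal}.

\emph{A partition.} Let $\mathcal S_0=\emptyset$ and $\mathcal S_j=jz_n\mathbb B+\{\theta:\|\theta\|_\infty\le\epsilon_n\}$ for $j\ge1$. Since $\varphi(\epsilon_n)\le z_n^2$, Borell's inequality \cite{Bor} gives $\Pi(\mathcal S_j^c)\le e^{-(j-2)_+^2z_n^2/2}$. By (\ref{kl}) with $t=jz_n/2$ and scaling, $jz_n\mathbb B$ is covered by $e^{(1+j^2/8)z_n^2}$ balls of radius $4\epsilon_n$. So $\mathcal S_j\setminus\mathcal S_{j-1}$ splits into at most that many Borel cells of diameter at most $10\epsilon_n$. The cells $B$ together carry all the prior mass, and by the Cauchy--Schwarz inequality
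\begin{equation}\label{c1}
\sum_B\Pi(B)^{1/2}\le\sum_{j\ge1}\exp\Big\{\frac{z_n^2}2\Big(1+\frac{j^2}8-\frac{(j-3)_+^2}2\Big)\Big\}\le e^{Cz_n^2}.
\end{equation}

\emph{One cell.} Fix $\theta_B=(\eta_B,f_B)\in B$ and $x\in T$. We claim that every mixture $q$ of the densities $p_{\theta,x}$, $\theta\in B$, satisfies
\begin{equation}\label{mix}
h^2(q,p_{\theta_0,x})\ge c\delta_{\theta_B}(x)-C\epsilon_n^2 .
\end{equation}
Let $m$ be a large constant. If $f_B(x)\ge-m$, then (\ref{hell}) and convexity give $h^2(q,p_{\theta_B,x})\le C\epsilon_n^2$, and the claim follows from the triangle inequality. If $f_B(x)<-m$, then $q$ gives mass at least $3/4$ to the interval with center $\eta_B(x)$ and half-length $10\epsilon_n+2e^{(1-m)/2}$. For large $m$ and $n$, the density $p_{\theta_0,x}$ gives this interval mass at most $1/4$. So $h^2(q,p_{\theta_0,x})\ge1/4$, which proves the claim.

Let $J_B=\int_Be^{-(L_n(\theta)-L_n(\theta_0))/2}d\Pi$, and suppose $\Pi(B)>0$. Then
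\[
J_B=\Pi(B)\prod_i\frac{q_i(y_i)}{p_{\theta_0,x_i}(y_i)},
\]
where $q_i$ is the predictive density of $y_i$ given the earlier observations, under $\Pi$ restricted to $B$. Each $q_i$ is a mixture as in (\ref{mix}). We take conditional expectations successively, and then average over the design if it is random. For some $c_1>0$ this gives
\[
EJ_B^{1/2}\le\Pi(B)^{1/2}e^{-c_1n\Delta(\theta_B)+Cz_n^2}.
\]
On $B$ we have $\Delta(\theta)\le2\Delta(\theta_B)+C\epsilon_n^2$. By subadditivity of the square root and (\ref{c1}), the square root of the integral in the lemma, with $c=c_1$, has expectation at most $e^{Cz_n^2}$. Markov's inequality completes the proof. \qed

\end{document}
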